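\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pq}{\mathbb{P}_q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{The Price of Non-Uniformity: Nearly Tight Bounds for\\ Sampling Designs That Break the Tensor Completion Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
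\maketitle

\begin{abstract}
Wedge sampling, due to Luo, Ma, Stephan and Zhu, avoids the $n^{k/2}$ computational barrier of order-$k$ tensor completion by observing entries non-uniformly. We determine how much non-uniformity is needed. For a budget of $M$ uniform entries with $n\ll M\le n^{k/2-\gamma}$, where $\gamma>0$ is fixed, put $W=(n^{k-1}/M)^{1/(k-2)}$. We prove that a uniformly random pattern of entries admits efficient weak recovery under constant noise with probability at most $e^{-cW}$. Hence every non-adaptive design that breaks the barrier has Kullback--Leibler divergence $\Omega(W)$ from uniform sampling, whatever dependence or hidden structure it uses. For polynomial-size circuits, the proof is a reduction from the barrier itself, in the form of the noisy XOR conjecture with preprocessing. For polynomial estimators of degree $n^c$, the bound is unconditional. Conversely, for every fixed $\ell$ we construct a design of divergence $O(W\log^{(\ell)}n)$, where $\log^{(\ell)}$ is the $\ell$-fold iterated logarithm. It recovers symmetric tensors of fixed rank, incoherence and condition number to any fixed relative error in polynomial time. The number of designed entries that must be added to an independent uniform sample is $\Theta(W)$. At nearly linear sample size, the wedge stage therefore cannot be replaced by a noise-tolerant stage that is smaller by more than a polylogarithmic factor.
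\end{abstract}

\section{Introduction}

An incoherent $n\times n$ matrix of fixed rank can be recovered efficiently from $\tilde O(n)$ uniformly random entries \cite{CT}. The same number of entries is statistically sufficient for a tensor of order $k\ge3$ \cite{GPY}. Under constant noise, however, the known efficient algorithms need about $n^{k/2}$.

Luo, Ma, Stephan and Zhu \cite{LMSZ} showed that a change of sampling scheme removes this obstacle. Their scheme observes $O(n\log n)$ \emph{wedges}, which are pairs of entries in a common fiber, together with $\tilde O(n)$ uniform entries. They conclude that the barrier is a feature of the observation model. This paper asks how much the model has to change. Could a much smaller set of well-placed entries do the work of the wedges? Could a design that is nearly uniform hide enough structure to make recovery easy?

\paragraph{Polynomial-time methods}
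Under uniform sampling, sum-of-squares, spectral and gradient methods succeed with $\tilde O(n^{k/2})$ entries \cite{BM,MS,CLPC,SZ}. Below this level, the known algorithms for noisy sign tensors trade samples for subexponential running time \cite{BHLM}.

\paragraph{Statistical-to-computational gap and noisy XOR}
Completing a rank-one sign tensor with randomly flipped entries is the planted noisy XOR problem. Its hardness below $n^{k/2}$ samples is a standard conjecture in average-case complexity and cryptography \cite{Ale,ABW,BM,BH}, supported by sum-of-squares lower bounds \cite{KMOW}. The conjecture concerns \emph{typical} patterns of entries, whereas a designer is free to choose an atypical one. Lower bounds in restricted models are weaker evidence for such patterns. B\l asiok, Lou, Rosen and Sudan \cite{BLRS} construct patterns, of polylogarithmic order, that defeat low-degree polynomials and yet are easy.

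Hardness amplification for sparse noisy parities is studied in \cite{AGL}. That result concerns the success probability $\varepsilon$ of a single algorithm, and it rescales the order by a factor growing with $\log(1/\varepsilon)$. To our knowledge, no earlier reduction bounds the fraction of easy patterns at a stretched-exponential scale for fixed order.

\paragraph{Other sampling schemes and side information}
Besides wedge sampling, adaptive sampling \cite{KS} and Cross sampling \cite{Zhang} achieve nearly linear sample complexity. Side information has a similar effect \cite{YX,LN}. The work closest to our upper bound is that of Yu and Xi \cite{YX}, who contract the uniform sample against informative weight vectors and observe that $kn$ chosen entries can supply those vectors. These sampling schemes all choose $\Omega(n)$ entries. Ours chooses $o(n)$ entries as soon as the uniform sample has superlinear size.

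\subsection{Our approach}
Let $M$ be the expected size of the uniform sample, and define
\begin{equation}\label{eq:W}
 W=\Big(\frac{n^{k-1}}{M}\Big)^{1/(k-2)}.
\end{equation}
For third-order tensors, $W=n^2/M$.

\paragraph{A critical number of known indices}
The following heuristic explains this scale. Suppose that the factors are known on a set $S$ of indices. About $M(|S|/n)^{k-2}$ uniform entries fall in $[n]^2\times S^{k-2}$, and they form a matrix completion problem. It has at least $n$ observations precisely when $|S|\ge W$. The same scale occurs in the analysis of Davis--Putnam procedures \cite{BKPS}. This suggests one way to spend a budget of $W$. The main task is to show that no other use of non-uniformity is cheaper.

\paragraph{From designs to rare events}
Call a pattern tractable if some small circuit, built for that pattern, achieves weak recovery. A successful design must put constant mass on tractable patterns. Its divergence from uniform sampling is therefore controlled by how rare those patterns are. We compute this large-deviation probability, which handles all non-adaptive designs at once.

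\begin{theorem}[The price of non-uniformity, informal]
Fix $k\ge3$, $\gamma>0$, $\ell\ge1$ and a constant noise level, and let $Cn\le M\le n^{k/2-\gamma}$. Assume the noisy XOR conjecture with preprocessing. Then:
\begin{enumerate}
\item A uniform pattern is tractable with probability between $\exp(-CW\log^{(\ell)}n)$ and $\exp(-cW)$.
\item The least divergence from uniform sampling of a design that permits efficient weak recovery lies between $cW$ and $CW\log^{(\ell)}n$.
\item Adding $\Theta(W)$ designed entries to an independent uniform sample is necessary and sufficient for efficient weak recovery.
\end{enumerate}
The constructions are unconditional, and so are the impossibility statements for estimators of degree at most $n^c$.
\end{theorem}

\subsection{Technical overview}
The conjecture only asserts that typical patterns are hard. We strengthen it to a failure probability of $e^{-cW}$ in two steps, and then give a matching construction.
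\begin{itemize}
\item \textbf{Structure of a family of patterns.} Any family of probability at least $e^{-cW}$ has a subfamily with a simple description. Fewer than $W$ indices are declared known, and the others are merged into blocks of logarithmic size. Every observed entry is then either determined or depends on at least three blocks, and the entries of the second kind have a spread distribution. We find the subfamily by a maximization in the style of \cite{GLMWZ,CDGS,KZ}. The new difficulty is that declaring an index known triggers a cascade of further merges. We control all cascades by a percolation estimate (Lemma~\ref{lem:cascade}), related to the bounds on contagious sets in \cite{FKR}.
\item \textbf{Embedding into a uniform instance.} By the spread theorem \cite{FKNP,PP}, a slightly denser uniform sample contains the undetermined part of a member of the subfamily. We generate this denser sample from a hard uniform instance of order $2k$ and dimension about $\sqrt n$. Grouping modes and using repeated indices are standard ways to change the order; see \cite{BH}. Entries that depend on three or more blocks leave polynomial slack. This is why the logarithmic loss in the spread theorem does not affect the exponent $cW$.
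\item \textbf{A design of small divergence.} Observing $O(W)$ entries on a few fibers is enough, but costs divergence of order $W\log n$. We start instead from $O(W/\log n)$ such entries and enlarge the informative set in stages. Each stage raises the uniform rate by a much smaller factor than the one before.
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} gives the model and the conjecture. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} presents the design. The proofs are in Appendices~\ref{app:lower}--\ref{app:cor}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Patterns and designs}
An \emph{entry} is a tuple $e\in[n]^k$, and a \emph{pattern} is a set of entries. A \emph{design} is the law of a random pattern that is independent of the tensor and the noise. The uniform design $\Pq$ includes each entry independently with probability $q=M/n^k$. Throughout, $k\ge3$ and $\gamma>0$ are fixed and $n\le M\le n^{k/2-\gamma}$. By \eqref{eq:W},
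\begin{equation}\label{eq:scales}
 qW^{k-2}=\frac1n,\qquad n^{1/2+\gamma/(k-2)}\le W\le n.
\end{equation}
Logarithms are natural, $\log^{(1)}=\log$, and $\log^{(i+1)}=\log\circ\log^{(i)}$.

\paragraph{Tensor notation}
For a vector $x$ and a tuple $e$, write $x_e=\prod_a x_{e_a}$. The normalized contraction of the last $j$ modes of a tensor $T$ is
\[
 T[u_1,\dots,u_j]=n^{-j}\sum_{i_1,\dots,i_j}T_{\,\cdot\,,i_1,\dots,i_j}\,u_1(i_1)\cdots u_j(i_j).
\]
For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{2,\infty}$ is the largest row norm, and $\|X\|_{\infty\to1}$ is the maximum of $u^\top Xv$ over sign vectors $u,v$. The largest absolute entry is denoted by $\|\cdot\|_\infty$.

Let $T$ be symmetric, and let its unfolding $A\in\R^{n\times n^{k-1}}$ have rank $r$ and singular value decomposition $U\Sigma V^\top$. As in \cite{LMSZ}, $T$ is $(\mu_1,\mu_2)$-\emph{incoherent} if $\|U\|_{2,\infty}^2\le\mu_1r/n$ and $\|V\|_{2,\infty}^2\le\mu_2r/n^{k-1}$. Its condition number is $\kappa=\sigma_1(A)/\sigma_r(A)$.

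\paragraph{The hard instance}
The lower bounds use $T=x^{\otimes k}$ with $x$ uniform in $\{\pm1\}^n$, so $r=\mu_1=\mu_2=\kappa=1$. An observed entry reveals the label $y_e=x_e\xi_e$. The $\xi_e$ are independent signs, equal to $-1$ with a fixed probability $\eta\in(0,1/2)$.

\begin{definition}[Tractable patterns]
Let $\theta\in(0,1)$. A pattern $\Omega$ is \emph{$(\theta,a)$-tractable} if some Boolean circuit of size at most $n^a$ maps $(y_e)_{e\in\Omega}$ to a sign tensor $\hat T$ with
\[
 \E\langle\hat T,x^{\otimes k}\rangle\ge\theta n^k.
\]
It is \emph{$\theta$-solvable in degree $D$} if some $\hat T$, whose entries are real polynomials of degree at most $D$ in these labels, satisfies $\E\|\hat T-x^{\otimes k}\|_F^2\le(1-\theta)n^k$.
\end{definition}

The circuit and the polynomials may depend on $\Omega$ in any way. An efficient real-valued estimator whose relative mean squared error is bounded away from one also makes $\Omega$ tractable for some fixed $\theta$: clip it to $[-1,1]$, round it at random, and fix the coins.

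\paragraph{The uniform-sampling barrier}
Let $H=(h_1,\dots,h_N)$ be a list of tuples in $[m]^K$. Define
\[
 \mathrm{Adv}_b(H)=\max_{\mathcal D}\big|\E\,\mathcal D(z_{h_1}\xi_1,\dots,z_{h_N}\xi_N)-\E\,\mathcal D(u_1,\dots,u_N)\big|.
\]
Here $\mathcal D$ ranges over sign-valued circuits of size at most $m^b$, the vectors $z\in\{\pm1\}^m$ and $u\in\{\pm1\}^N$ are uniform, and the $\xi_i$ are independent flips of rate $\eta$.

\begin{conjecture}[Noisy XOR with preprocessing, order $K$, noise $\eta$]\label{conj}
For all fixed $\epsilon,b>0$, if $H$ consists of $N=\lceil m^{K/2-\epsilon}\rceil$ independent uniform tuples in $[m]^K$, then $\E\,\mathrm{Adv}_b(H)\to0$ as $m\to\infty$.
\end{conjecture}

Repeated indices are allowed, as they are in tensor completion. The circuit is chosen after the locations. This form is common in cryptography, where the hypergraph is fixed in advance \cite{Ale,ABW}. It is formally stronger than hardness for one algorithm that receives $H$ as input.

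\section{A lower bound for all non-adaptive designs}\label{sec:lower}

Our main result allows an arbitrary fixed set $F$ of additional entries.

\begin{theorem}[Tractable patterns are rare]\label{thm:lower}
Fix $k\ge3$, $\gamma>0$ and $\theta\in(0,1)$. There is $c=c(k,\gamma,\theta)>0$ such that the following hold for all fixed $a$ and $\eta$, all sufficiently large $n$, all $n\le M\le n^{k/2-\gamma}$, and every pattern $F$ with $|F|\le cW$.
\begin{enumerate}
\item[(a)] If Conjecture~\ref{conj} holds for order $2k$ and noise $\eta$, then
\[
 \Pq\{\Omega\cup F\text{ is $(\theta,a)$-tractable}\}\le e^{-cW}.
\]
\item[(b)] Unconditionally, and even when $\eta=0$,
\[
 \Pq\{\Omega\cup F\text{ is $\theta$-solvable in degree }n^c\}\le e^{-cW}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The exponent cannot be obtained by guessing the labels on $F$ and assuming subexponential hardness. The uniform problem can be solved in time $\exp(\tilde O(W^2/n))$ \cite{BHLM}, so that argument stops at about $W^2/n$ entries. There is also no analogue of the theorem for detection. With probability $n^{-O(1)}$, a uniform pattern contains two entries that are permutations of each other, and comparing their labels gives constant advantage.

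Say that a design \emph{permits efficient weak recovery} if, for some fixed $\theta>0$, a polynomial-time algorithm outputs a sign tensor with $\E\langle\hat T,x^{\otimes k}\rangle\ge2\theta n^k$. The expectation now includes the pattern. The algorithm may use polynomially many bits of advice from the designer, such as the location of a planted structure.

\begin{corollary}[Cost of a successful design]\label{cor:lower}
Assume Conjecture~\ref{conj} for order $2k$ and noise $\eta$, and let $\nu$ permit efficient weak recovery. There is $c'=c'(k,\gamma,\theta)>0$ such that, for large $n$ and every $n\le M\le n^{k/2-\gamma}$:
\begin{enumerate}
\item $\KL(\nu\,\|\,\Pq)\ge c'W$.
\item If $\nu$ is the law of $\Omega\cup F$, where $\Omega\sim\Pq$ and $F$ is independent of $\Omega$, then $\E|F|\ge c'W$.
\item If $F$ may instead depend arbitrarily on $\Omega$, and always $|F|\le w$, then $w\ge c'W/\log n$.
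\end{enumerate}
\end{corollary}

For example, the gradient method of \cite{LMSZ} has $k=3$ and $M\asymp n\log^5n$. At this budget, any replacement for its $O(n\log n)$ wedges that tolerates constant noise must contain $\Omega(n/\log^5n)$ entries. Even $n^{k/2-\gamma}$ uniform entries leave a requirement of more than $\sqrt n$ designed ones.

\begin{remark*}[Scope]
Part (a) needs noise, since Gaussian elimination solves the noiseless rank-one problem. Constant noise is the setting of the conjectured barrier and of our upper bound. It is larger than the noise allowed by the guarantees in \cite{LMSZ}. The theorem does not cover entries chosen after seeing observed \emph{values}.
\end{remark*}

\section{A matching design}\label{sec:upper}

Algorithm~\ref{alg:design} builds a constant number of \emph{probes}. Each probe yields a sparse noisy vector whose projection onto the column space of $A$ is informative. Algorithm~\ref{alg:recover} contracts the uniform sample against these vectors, following the idea of \cite{YX}. It then denoises the resulting matrices with the factorization norm
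\[
 \|X\|_{\rm fac}=\min\{\|X_1\|_{2,\infty}\|X_2\|_{2,\infty}:X=X_1X_2^\top\},
\]
as in \cite{SS,GV}. The last step is the projection used in \cite{MS,LMSZ}. The constants $C_0\ge1$, $N_0$ and $\Lambda$ are chosen in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Probe sampling}\label{alg:design}
\begin{algorithmic}[1]
\State \textbf{Rates:} Put $w_i=W/\log^{(i)}n$ for $i<\ell$, and $w_\ell=C_0W$. Put $p_1=w_1/n$, and $p_i=w_i/(nw_{i-1}^{k-1})$ for $2\le i\le\ell$.
\State \textbf{Boxes:} A probe of level $1$ has the box $[n]\times\{\omega\}$, with $\omega$ uniform in $[n]^{k-1}$. A probe of level $i\ge2$ has $k-1$ independent children of level $i-1$. If their supports are $S_1,\dots,S_{k-1}$, its box is $[n]\times S_1\times\dots\times S_{k-1}$.
\State \textbf{Batches:} The batch of a probe of level $i$ includes each entry of its box independently with probability $p_i$. The support of the probe is the set of first indices in its batch.
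\State \textbf{Output:} Draw $(k-2)N_0$ independent probes of level $\ell$. Return the union $F$ of their batches and the batches of all their descendants.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Tensor completion with probe sampling}\label{alg:recover}
\begin{algorithmic}[1]
\State \textbf{Rescaling:} The rescaled tensor of a batch of rate $p$ equals $y_e/p$ on the batch and zero elsewhere. Randomly write $\Omega$ as the union of two independent uniform batches of rate $q_0=1-\sqrt{1-q}$. Let $Y,Y'$ be their rescaled tensors.
\State \textbf{Probe vectors:} Consider a probe with rescaled tensor $\tilde Y$. At level $1$, its vector is the fiber $\tilde Y_{\cdot,\omega}$. At higher levels, it is $\tilde Y[u_1,\dots,u_{k-1}]$, where $u_1,\dots,u_{k-1}$ are the vectors of its children.
\State \textbf{Contraction:} Split the probes of level $\ell$ into $N_0$ groups of size $k-2$. From the vectors of group $b$, form $Z_b=Y[u_1,\dots,u_{k-2}]\in\R^{n\times n}$.
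\State \textbf{Denoising:} By semidefinite programming, find $\hat B_b$ that minimizes $\|X-Z_b\|_F^2$ over $\|X\|_{\rm fac}\le\Lambda$, up to additive error one.
\State \textbf{Output:} Let $Q$ project onto the top $r$ left singular vectors of $[\hat B_1,\dots,\hat B_{N_0}]$. Return $\hat T=Q^{\otimes k}Y'$, that is, $Y'$ with $Q$ applied in every mode.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery with probe sampling]\label{thm:upper}
Fix $k,\gamma,\ell,r,\mu_1,\mu_2,\kappa,\sigma$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for large $n$ and $Cn\le M\le n^{k/2-\gamma}$, the following holds. Let $F$ be drawn by Algorithm~\ref{alg:design}, independently of $\Omega\sim\Pq$, and let $\nu$ be the law of $\Omega\cup F$. Then
\[
 \E|F|\le CW,\qquad \KL(\nu\,\|\,\Pq)\le CW\log^{(\ell)}n.
\]
Moreover, let $T$ be symmetric and $(\mu_1,\mu_2)$-incoherent, with unfolding rank $r$, condition number at most $\kappa$, and $\|T\|_F^2=n^k$. Suppose that $y_e=T_e+\zeta_e$, where the $\zeta_e$ are independent and centered with variance at most $\sigma^2$. Then Algorithm~\ref{alg:recover} runs in polynomial time and, with probability at least $1-\varepsilon$,
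\[
 \|\hat T-T\|_F\le\varepsilon\|T\|_F.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The size of $F$ matches Corollary~\ref{cor:lower} up to a constant. The two theorems also locate the large-deviation exponent.

\begin{corollary}[Probability of a tractable pattern]\label{cor:ldp}
Assume Conjecture~\ref{conj} for order $2k$ and noise $\eta$. Fix $\theta\in(0,1)$, $\ell\ge1$ and a sufficiently large $a$. There are $c,C>0$ such that, for large $n$ and $Cn\le M\le n^{k/2-\gamma}$,
\[
 cW\le-\log\Pq\{\Omega\text{ is $(\theta,a)$-tractable}\}\le CW\log^{(\ell)}n.
\]
\end{corollary}

The constant $C$ depends on $\ell$. We do not know whether the iterated logarithm can be removed.

\begin{thebibliography}{99}
\small
\bibitem{AGL} D. Aggarwal, R. Gupta and Z. Li. Hardness amplification for (sparse) LPN. arXiv:2605.10056, 2026.
\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
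\bibitem{ABW} B. Applebaum, B. Barak and A. Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BHLM} A. Basu, J.-T. Hsieh, A. D. Lin and P. Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. \emph{ICALP}, 2026.
\bibitem{BKPS} P. Beame, R. Karp, T. Pitassi and M. Saks. The efficiency of resolution and Davis--Putnam procedures. \emph{SIAM J. Comput.}, 2002.
\bibitem{BLRS} J. B\l asiok, P. Lou, A. Rosen and M. Sudan. Expanders meet Reed--Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.
\bibitem{BH} G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.
\bibitem{CLPC} C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. \emph{Oper. Res.}, 2022.
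\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{CDGS} S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. \emph{EUROCRYPT}, 2018.
\bibitem{FKR} U. Feige, M. Krivelevich and D. Reichman. Contagious sets in random graphs. \emph{Ann. Appl. Probab.}, 2017.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 2021.
\bibitem{GPY} N. Ghadermarzy, Y. Plan and \"O. Yilmaz. Near-optimal sample complexity for convex tensor completion. \emph{Inf. Inference}, 2019.
\bibitem{GT} A. Gittens and J. A. Tropp. Error bounds for random matrix approximation schemes. arXiv:0911.4108, 2009.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 2016.
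\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{KS} A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013.
\bibitem{KZ} A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. \emph{Adv. Math.}, 2024.
\bibitem{LN} J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.
\bibitem{LMSZ} H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.
\bibitem{MS} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.}, 2018.
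\bibitem{PP} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 2024.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{SZ} L. Stephan and Y. Zhu. A non-backtracking method for long matrix and tensor completion. \emph{COLT}, 2024.
\bibitem{YX} C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.
\bibitem{Zhang} A. Zhang. Cross: efficient low-rank tensor completion. \emph{Ann. Statist.}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\gamma<k/2$, since otherwise the range of $M$ is empty. Set
\[
 \lambda=\min\{e^{-13},\theta/6\},\qquad t=\frac{\lambda W}{k!},\qquad L=\lceil\log n\rceil,\qquad
 \beta=\frac{\gamma}{4k^2},\qquad c=\frac{\beta\lambda}{2\,k!}.
\]
Thus $cW=\beta t/2$. Let $V_0\subseteq[n]$ be the set of indices that occur in $F$. Then $|V_0|\le kcW\le t/4$. We take $n$ large throughout. In particular, $nL\le t^2$ by \eqref{eq:scales}.

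\subsection{Preliminaries}

We use the spread theorem in the following form.

\begin{theorem}[Spread theorem \cite{FKNP,PP}]\label{thm:spread}
There is a universal constant $K_0$ with the following property. Let $\Gamma_0$ be a random subset of a finite set $X$, with $|X|\ge2$, such that $\mathbb P(G\subseteq\Gamma_0)\le p^{|G|}$ for every $G\subseteq X$. Let $\Gamma$ include each element of $X$ independently with probability $p'\ge K_0\,p\log|X|$. Then, with probability at least $1/2$, $\Gamma$ contains a set in the support of $\Gamma_0$.
\end{theorem}

Let $\pi$ be a partition of $\{0\}\cup[n]$. The block containing $0$ is \emph{known}, and $S(\pi)$ is its set of nonzero elements. The other blocks are \emph{free}. We call $\pi$ \emph{tame} if $|S(\pi)|<t$ and every free block has at most $L$ elements.

For a tuple $e$ of any length, its \emph{boundary} $\partial e$ is the set of free blocks that contain an odd number of its coordinates, counted with multiplicity. Its \emph{arity} is $|\partial e|$. Coarsening $\pi$ never increases an arity.

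Let $R(\pi)$ be the set of entries of arity at most two. For $I\subseteq[n]$, let $E_\pi(I)$ be the set of entries that contain every element of $I$ and have empty boundary once one occurrence of each is deleted. Both sets grow when $\pi$ is coarsened. If $I$ consists of one index of $e$ from each block of $\partial e$, then $e\in E_\pi(I)$.

\begin{lemma}\label{lem:count}
Let $\pi$ be tame and $0\le j\le k$. If $|I|=j$, then $|E_\pi(I)|\le k!\,t^{k-j}$. At most $k!\,L^jt^{k-j}$ entries have a given boundary of size $j$. Finally, $|R(\pi)|\le\theta n^k/2$.
\end{lemma}

\begin{proof}
There are $k!/(k-j)!$ ways to place the elements of $I$. The other $k-j$ positions split into singletons, which hold elements of $S(\pi)$, and pairs, which hold two indices from one free block. There are at most $(k-j)!$ such splittings. A singleton has at most $t$ values, and a pair has at most $nL\le t^2$. This proves the first bound. The second follows by summing over at most $L^j$ choices of $I$. Summing over all $I$ of size at most two gives $|R(\pi)|\le3\,k!\,n^2t^{k-2}\le3\lambda n^k$.
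\end{proof}

\subsection{Control of cascades}

Let $\Omega$ be a pattern and $V\subseteq[n]$. A partition $\pi$ is \emph{closed for $(\Omega,V)$} if $V_0\cup V\subseteq S(\pi)$, every free block has at most $L$ elements, and no entry of $\Omega$ has arity one or two.

The following process finds a closed partition. Start with the known block $\{0\}\cup V_0\cup V$ and with all other blocks singletons. While some unexamined entry has arity one or two, examine the lexicographically first such entry $e$. If $e\notin\Omega$, do nothing. Otherwise:
\begin{itemize}
\item If $e$ has arity one, merge the block in $\partial e$ with the known block.
\item If $e$ has arity two, merge the two blocks in $\partial e$. If the result has more than $L$ elements, merge it with the known block.
\end{itemize}
An examined entry of $\Omega$ has arity zero from then on, so the final partition $\pi_V(\Omega)$ is closed.

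It is also the \emph{finest} closed partition. Indeed, suppose that a closed partition $\pi^*$ is coarser than the current one. An entry of $\Omega$ that is being examined has arity at most two under $\pi^*$, and hence arity zero. So $\pi^*$ already makes the merge that this entry causes. Likewise, a block of size greater than $L$ must lie in the known block of $\pi^*$. By induction, $\pi^*$ is coarser than $\pi_V(\Omega)$. In particular, enlarging $V$ coarsens $\pi_V(\Omega)$.

Call $\Omega$ \emph{good} if $\pi_V(\Omega)$ is tame for every $V$ with $|V|\le t/\log n$.

\begin{lemma}\label{lem:cascade}
$\Pq\{\Omega\text{ is not good}\}\le e^{-2t}$.
\end{lemma}

\begin{proof}
Fix $V$ with $|V|\le t/\log n$. Run the process until it ends or $|S(\pi)|\ge t$, and generate $\Omega$ as it is examined. To do so, give each set $I\subseteq[n]$ of size one or two its own sequence of independent Bernoulli$(q)$ coins. When $e$ is examined, first form $I$ by taking the smallest index of $e$ in each block of $\partial e$. Then use the next coin of $I$ to decide whether $e\in\Omega$. No entry is examined twice, so the process has the correct law.

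Let $\pi$ be the last partition at which an entry is examined. It is tame, and every entry charged to $I$ lies in $E_\pi(I)$. By Lemma~\ref{lem:count}, only the first $\lfloor k!\,t^{k-|I|}\rfloor$ coins of $I$ can be used. Discard the others. Define a graph on $[n]$ by joining $i$ and $j$ if a coin of $\{i,j\}$ succeeds, and \emph{mark} $i$ if a coin of $\{i\}$ succeeds.

Every free block created by the process is connected in this graph. Hence every known index lies in a component that meets $V_0\cup V$, contains a marked vertex, or has more than $L$ vertices. Suppose that $t$ indices become known. Form $V'$ by taking one vertex from each component of size greater than $L$, stopping if $\lceil t/L\rceil$ have been taken. Then the components that meet $V_0\cup V\cup V'$ or contain a mark cover at least $t$ vertices. Also $|V_0\cup V\cup V'|\le t/2$.

We bound the probability of this covering event for a fixed $V'$. Reveal all singleton coins. Then run a breadth-first search from $V_0\cup V\cup V'$ and the marked vertices, stopping once at least $t$ vertices are found. The number of coins revealed is at most
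\[
 n\,k!\,t^{k-1}+t\,n\,k!\,t^{k-2}=2\,k!\,n\,t^{k-1}\le 2\lambda t/q,
\]
where we used \eqref{eq:scales}. At least $t/2$ of them must succeed. A binomial variable of mean at most $\mu$ reaches $u\ge\mu$ with probability at most $(e\mu/u)^u$. The probability is therefore at most $(4e\lambda)^{t/2}\le e^{-5t}$.

There are at most $(n+1)^{2t/\log n+1}\le e^{3t}$ pairs $(V,V')$. A union bound completes the proof.
\end{proof}

\subsection{Structure of a family of patterns}

Put $q'=n^{2k\beta}q$, and note that $q'=o(1)$.

\begin{proposition}\label{prop:structure}
Let $\cE$ be any family of patterns with $\Pq(\cE)\ge e^{-cW}$. There are a tame partition $\pi$ with $V_0\subseteq S(\pi)$ and a subfamily $\cE^*\subseteq\cE$ with the following properties, where $R=R(\pi)$.
\begin{enumerate}
\item No member of $\cE^*$ has an entry of arity one or two.
\item Let $\Gamma$ include each entry of $R^c$ independently with probability $p'\ge q'$. With probability at least $1/2$, some $\Omega\in\cE^*$ satisfies $\Omega\setminus R\subseteq\Gamma$.
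\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Cells.} The \emph{$V$-cell} of $\Omega$ is the set of patterns that agree with $\Omega$ on $R(\pi_V(\Omega))$. We claim that every $\Omega'$ in this cell satisfies $\pi_V(\Omega')=\pi_V(\Omega)$. Whether a partition $\pi$ is closed depends only on the part of the pattern inside $R(\pi)$. So $\pi_V(\Omega)$ is closed for $(\Omega',V)$, and $\pi_V(\Omega')$ is finer than it. The two patterns then agree on $R(\pi_V(\Omega'))$ as well. The same argument with their roles exchanged proves the claim. Thus the $V$-cells partition the set of all patterns.

\smallskip\noindent\emph{A maximal cell.} Let $\cE'$ consist of the good members of $\cE$. By Lemma~\ref{lem:cascade},
\[
 \Pq(\cE')\ge e^{-\beta t/2}-e^{-2t}\ge e^{-\beta t}.
\]
Choose a set $V\subseteq[n]$ and a $V$-cell $\cZ$ to maximize
\[
 \Pq(\cE'\mid\cZ)\;n^{-\beta|V|}.
\]
Averaging over the $\emptyset$-cells shows that the maximum is at least $e^{-\beta t}$. Hence $|V|\le t/\log n$, and $\cE^*:=\cE'\cap\cZ$ is nonempty. Let $\pi$ be the common value of $\pi_V$ on $\cZ$. It is tame because $\cZ$ contains a good pattern. It is closed for every member of $\cZ$, which gives the first property.

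\smallskip\noindent\emph{Spreadness.} Let $G\subseteq R^c$, and let $V'$ consist of $V$ and all indices that occur in $G$. Then $|V'|\le|V|+k|G|$. For $\Omega\in\cZ$, the set $R(\pi_{V'}(\Omega))$ contains both $R$ and $G$. The event $\cZ\cap\{G\subseteq\Omega\}$ is therefore a union of $V'$-cells. Applying maximality to each of them gives
\[
 \Pq(\cE'\mid\cZ,\ G\subseteq\Omega)\le n^{k\beta|G|}\,\Pq(\cE'\mid\cZ).
\]
The event $\cZ$ depends only on entries in $R$, so $\Pq(G\subseteq\Omega\mid\cZ)=q^{|G|}$. By Bayes' rule,
\[
 \Pq(G\subseteq\Omega\mid\cE^*)\le(n^{k\beta}q)^{|G|}.
\]
Apply Theorem~\ref{thm:spread} to $\Gamma_0=\Omega\setminus R$, with $\Omega$ drawn from $\Pq(\,\cdot\mid\cE^*)$. Since $K_0\log(n^k)\le n^{k\beta}$, this gives the second property.
\end{proof}

\subsection{Embedding into a uniform instance}\label{app:embed}

Let $\cE$ be the event in part (a) or (b) of Theorem~\ref{thm:lower}. Suppose that $\Pq(\cE)>e^{-cW}$ for infinitely many $n$, with some admissible $M$ and $F$. Take $\pi,R,\cE^*$ from Proposition~\ref{prop:structure}. Set
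\[
 m=\lceil\sqrt n\rceil+1,\qquad N=\lceil m^{k-\gamma/(2k)}\rceil,
\]
and let $H$ consist of $N$ independent uniform samples from $[m]^{2k}$.

\paragraph{Encoding the blocks.}
Since $m(m-1)\ge n$, we can give each free block $B$ its own ordered pair $\phi(B)\in[m]^2$ with distinct coordinates. For $z\in\{\pm1\}^m$, define $\tilde z\in\{\pm1\}^n$ by
\[
 \tilde z_i=1\quad\text{if }i\in S(\pi),\qquad \tilde z_i=z_{\phi(B)}\quad\text{if $i$ lies in the free block }B.
\]
Let $J=\{B_1,\dots,B_j\}$ be a set of free blocks with $3\le j\le k$, listed in a fixed order. Define
\[
 \mathcal H_J=\big\{(\phi(B_1),\dots,\phi(B_j),i_1,i_1,\dots,i_{k-j},i_{k-j}):i_1,\dots,i_{k-j}\in[m]\big\}\subseteq[m]^{2k}.
\]
This set has $m^{k-j}$ elements. Read a tuple as $k$ consecutive pairs. Its pairs with distinct coordinates determine $J$, so the sets $\mathcal H_J$ are disjoint. By construction,
\begin{equation}\label{eq:encode}
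 \tilde z_e=z_h\quad\text{if }e\in R^c\text{ and }h\in\mathcal H_{\partial e},\qquad\qquad \tilde z_e=1\quad\text{if }\partial e=\emptyset.
\end{equation}

\paragraph{Assigning samples to entries.}
Use only the first $N'$ samples, where $N'$ is Poisson with mean $N/2$. For the analysis, extend $H$ to an infinite sequence. The extension is needed only when $N'>N$, which has probability $o(1)$. The numbers of samples in the sets $\mathcal H_J$ are then independent Poisson variables, with means
\begin{equation}\label{eq:supply}
 \tfrac N2\,m^{-k-j}\ge c_k\,n^{-j/2-\gamma/(4k)}
\end{equation}
for a constant $c_k>0$.

For every entry $e\in R^c$, we want a Poisson$(2q')$ number of \emph{training} samples and a Poisson$(2q')$ number of \emph{test} samples from $\mathcal H_{\partial e}$. For $j\ge3$, equation \eqref{eq:scales} gives $qt^{k-j}\le n^{-1}W^{2-j}\le n^{-j/2-\gamma/k}$. By Lemma~\ref{lem:count}, the total mean required from $\mathcal H_J$ is at most
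\[
 4q'\,k!\,L^jt^{k-j}\le4\,k!\,L^k\,n^{-j/2-\gamma/(2k)}.
\]
This is smaller than \eqref{eq:supply}. So assign each sample in $\mathcal H_J$ independently to each available entry and role with probability $2q'/(\tfrac N2m^{-k-j})$, these outcomes being mutually exclusive, and discard it otherwise. By Poisson splitting, the resulting counts are independent Poisson$(2q')$ variables.

\paragraph{Selecting a pattern.}
Let $\Gamma$ be the set of entries that have a training sample. Its inclusion rate is $1-e^{-2q'}\ge q'$. With probability at least $1/2$, we can choose $\Omega\in\cE^*$, as a function of $\Gamma$, such that $\Omega\setminus R\subseteq\Gamma$. For each $e\in\Omega\setminus R$, fix one of its training samples $h(e)$. Every other entry of $\Omega\cup F$ has empty boundary.

A test sample exists with probability $1-o(1)$, because $2q'|R^c|\ge M$. Choose one uniformly at random, call it $h^*$, and let $e^*$ be its entry. Then $e^*$ is uniform on $R^c$ and independent of $\Gamma$. The whole construction succeeds with probability at least $1/2-o(1)$. It uses the locations $H$ and auxiliary coins, but no labels. It need not be efficient.

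\subsection{Completion of the proof}

\paragraph{Part (a).}
Fix a successful outcome of the construction, and let $\mathcal C$ be a circuit that makes $\Omega\cup F$ tractable. The following randomized circuit takes the labels of $H$ as input.
\begin{enumerate}
\item Draw $s$ uniformly from $\{\pm1\}^n$.
\item For $e\in\Omega\setminus R$, let $y_e$ be $s_e$ times the label of $h(e)$. For every other $e\in\Omega\cup F$, let $y_e$ be $s_e$ times a fresh flip of rate $\eta$.
\item Output the product of $\mathcal C(y)_{e^*}$, $s_{e^*}$ and the label of $h^*$.
\end{enumerate}
If the labels are uniform, the label of $h^*$ is independent of the other two factors. The output then has mean zero.

If the labels are planted with secret $z$, put $x_i=s_i\tilde z_i$. The vector $x$ is uniform and independent of all flips. By \eqref{eq:encode}, $y$ is exactly a noisy observation of $x^{\otimes k}$ on $\Omega\cup F$. The flip of $h^*$ is independent of $(x,y)$, so the output has mean
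\[
 (1-2\eta)\,\E[\mathcal C(y)_{e^*}x_{e^*}].
\]
Fixing the internal coins gives a deterministic circuit whose advantage is at least this number. Its size is $O(n^a+n^k)$, which is at most $m^b$ for a fixed $b$. By tractability and Lemma~\ref{lem:count},
\[
 \frac1{|R^c|}\sum_{e\in R^c}\E[\mathcal C(y)_ex_e]\ge\frac{\theta n^k-|R|}{|R^c|}\ge\frac\theta2.
\]
Averaging over $H$ and the construction yields $\E\,\mathrm{Adv}_b(H)\ge(1-2\eta)\theta/4-o(1)$ for infinitely many $m$. This contradicts Conjecture~\ref{conj}.

\paragraph{Part (b).}
Let $D=\lfloor n^c\rfloor$. Call $e$ \emph{reachable} if some $G\subseteq\Omega\cup F$ with $|G|\le D$ satisfies $x_e=\prod_{f\in G}x_f$ for all sign vectors $x$. If $e$ is not reachable, then $x_e$ is orthogonal to every monomial of degree at most $D$ in the labels. Every estimator of degree $D$ then has $\E(\hat T_e-x_e)^2\ge1$. Hence, for $\Omega\in\cE$, at least $\theta n^k$ entries are reachable. At least $\theta n^k/2$ of them lie outside $R$.

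With probability at least $\theta/4-o(1)$, the construction therefore succeeds and $e^*$ is reachable. Substituting $x=\tilde z$ and using \eqref{eq:encode}, we obtain
\[
 z_{h^*}\prod_{f\in G\setminus R}z_{h(f)}=1\qquad\text{for all }z\in\{\pm1\}^m.
\]
Thus $H$ contains a nonempty set of at most $D+1$ samples in which every index occurs an even number of times.

A given set of $u$ samples has this property only if its $2ku$ coordinates can be matched into equal pairs. This has probability at most $(2ku)^{ku}m^{-ku}$. Since $Nm^{-k}\le2n^{-k\beta}$ and $D\le n^{\beta/2}$, the probability that any such set exists is at most
\[
 \sum_{u=1}^{D+1}N^u(2ku)^{ku}m^{-ku}\le\sum_{u\ge1}\Big(2n^{-k\beta}\big(2k(D+1)\big)^k\Big)^u=o(1).
\]
This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Assume $M\ge C_0^{k-2}n$. For large $n$ we then have $w_1\le\dots\le w_\ell\le n$, and $w_1\to\infty$. By \eqref{eq:scales},
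\begin{equation}\label{eq:rates}
 1\le\frac{p_1}q\le n^{k-1},\qquad
 1\le\frac{p_i}q=\frac{w_iW^{k-2}}{w_{i-1}^{k-1}}\le C_0\big(\log^{(i-1)}n\big)^{k-1}\quad(i\ge2).
\end{equation}
In particular, all the rates $p_i$ are at most one.

\subsection{Size and divergence}

By induction on $i$ and independence of the children, a box of level $i$ has expected size at most $w_i/p_i$. Its batch and support have expected size at most $w_i$. The total number $J$ of probes is a constant, so $\E|F|=O(W)$.

List the batches $F_1,\dots,F_J$ in order of increasing level. Write $\Omega$ as the union of independent uniform patterns $\Omega_1,\dots,\Omega_J$ with a common rate $q_1\in[q/J,q]$. By data processing, it suffices to bound the divergence of $(\Omega_j\cup F_j)_{j\le J}$ from $(\Omega_j)_{j\le J}$.

Suppose that $F_j$ has level $i$. Condition on all the fibers $\omega$ and on $\Omega_{j'},F_{j'}$ for $j'<j$. Then $\Omega_j\cup F_j$ has independent entries, with some rate $p'\in[q_1,2p_i]$ on the box and rate $q_1$ elsewhere. Each entry of the box contributes divergence at most $p'\log(p'/q_1)$. By convexity, the extra conditioning can only increase the terms of the chain rule. Thus the $j$th term is at most
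\[
 2w_i\log(2Jp_i/q)=O\big(w_i\log^{(i)}n\big),
\]
by \eqref{eq:rates}. This is $O(W)$ for $i<\ell$, and $O(W\log^{(\ell)}n)$ for $i=\ell$. The divergence bound follows.

We also note that, with probability $1-o(1)$, no entry lies in two of the batches used by Algorithm~\ref{alg:recover}. Two probes of level $1$ share a fiber with probability $n^{-(k-1)}$. The two uniform batches have expected overlap at most $q^2n^k\le n^{-2\gamma}$. A uniform batch, or a batch of level at least two, has expected overlap $O(Wq\log^{k-1}n)=o(1)$ with the earlier probe batches, since $Wq\le1/n$. At a cost of $o(1)$ in total variation, we may therefore give every batch its own independent copy of the noise. We do so from now on.

\subsection{Moments of the probe vectors}

In the rest of this appendix, $c,C>0$ denote constants that do not depend on $C_0$, $N_0$ or $\varepsilon$. Let $P=UU^\top$. The hypotheses on $T$ give
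\begin{equation}\label{eq:T}
 \|T\|_\infty\le\|U\|_{2,\infty}\|A\|\,\|V\|_{2,\infty}\le r\sqrt{\mu_1\mu_2},\qquad AA^\top\succeq\frac{n^k}{r\kappa^2}P.
\end{equation}
By symmetry, applying $P$ in any mode leaves $T$ unchanged.

Call a pair of random vectors $(u,\bar u)$ \emph{$w$-informative} if $P\bar u=\bar u$ and
\[
 \|\bar u\|_\infty\le C,\qquad \E\,\bar u\bar u^\top\succeq cnP,\qquad
 \E\|u\|_2^2\le\frac{Cn^2}w,\qquad \E\|Pu-\bar u\|_2^2=o(n).
\]

\begin{lemma}\label{lem:contract}
Let $j\in\{k-2,k-1\}$, and let $(u_a,\bar u_a)_{a\le j}$ be independent $w$-informative pairs. Let $\tilde Y$ be the rescaled tensor of an independent uniform batch of rate $p$. Write $u=(u_1,\dots,u_j)$ and $B=T[\bar u_1,\dots,\bar u_j]$, so that $B$ is a matrix or a vector. Then
\[
 \|B\|_\infty\le C,\qquad \E\,BB^\top\succeq cn^{k-j}P,\qquad \E\|T[u]-B\|_F^2=o(n^{k-j}).
\]
Given $u$, the entries of $\tilde Y[u]-T[u]$ are independent and centered. Their variances are at most a quantity $\rho=\rho(u)$ with $\E\rho\le C/(pw^j)$.
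\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:T}. For the second, let $I$ be the identity of dimension $n^{k-1-j}$. Independence gives
\[
 \E\,BB^\top=n^{-2j}A\Big(I\otimes\bigotimes_{a\le j}\E\,\bar u_a\bar u_a^\top\Big)A^\top
 \succeq c\,n^{-j}A(I\otimes P^{\otimes j})A^\top=c\,n^{-j}AA^\top,
\]
and \eqref{eq:T} applies. Next, $T[u]=T[Pu_1,\dots,Pu_j]$, so
\[
 \|T[u]-B\|_F^2\le n^{k-2j}\Big\|\bigotimes_aPu_a-\bigotimes_a\bar u_a\Big\|_2^2.
\]
Replace one factor at a time. By independence, the last squared norm has mean $o(n^j)$. Finally, distinct entries of $\tilde Y[u]$ use disjoint entries of $\tilde Y$, each of variance at most $(\|T\|_\infty^2+\sigma^2)/p$. We may take $\rho=Cp^{-1}n^{-2j}\prod_a\|u_a\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $v$ be the vector of a probe of level $i$. There is a vector $\bar v$, determined by the fibers chosen for that probe and its descendants, such that $(v,\bar v)$ is $w_i$-informative.
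\end{lemma}

\begin{proof}
At level $1$, put $v'=\bar v=A_{\cdot,\omega}$. This vector is bounded, and $\E\,\bar v\bar v^\top=n^{-(k-1)}AA^\top\succeq cnP$. Given $\omega$, the coordinates of $v-v'$ are independent and centered, with variance at most $\rho=C/p_1=Cn/w_1$.

At level $i\ge2$, put $v'=T[u_1,\dots,u_{k-1}]$ and $\bar v=T[\bar u_1,\dots,\bar u_{k-1}]$. Each $u_a$ vanishes outside $S_a$. So $v$ would be unchanged if the batch were drawn at rate $p_i$ from all of $[n]^k$. By induction, Lemma~\ref{lem:contract} applies. It gives the required bounds on $\bar v$, together with $\E\|v'-\bar v\|_2^2=o(n)$ and $\E\rho\le C/(p_iw_{i-1}^{k-1})=Cn/w_i$.

In both cases $Pv'=v'$ and $P\bar v=\bar v$. Hence
\[
 \E\|v\|_2^2\le n\,\E\rho+Cn\le\frac{Cn^2}{w_i},\qquad
 \E\|Pv-\bar v\|_2^2\le2r\,\E\rho+o(n)=o(n).\qedhere
\]
\end{proof}

\subsection{Denoising the contractions}

We use a special case of a bound of Gittens and Tropp \cite{GT}, and include its proof.

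\begin{lemma}\label{lem:cut}
If $X\in\R^{n\times n}$ has independent centered entries of variance at most $\rho$, then $\E\|X\|_{\infty\to1}\le4n^{3/2}\sqrt\rho$.
\end{lemma}

\begin{proof}
Gaussian symmetrization gives $\E\|X\|_{\infty\to1}\le\sqrt{2\pi}\,\E\max_{u,v}\sum_{i,j}g_{ij}X_{ij}u_iv_j$, where the $g_{ij}$ are independent standard Gaussians. Sign vectors satisfy $(u_iv_j-u_i'v_j')^2\le(u_i-u_i')^2+(v_j-v_j')^2$. Given $X$, the Sudakov--Fernique inequality therefore bounds the expected maximum by
\[
 \sqrt{2/\pi}\,\Big(\sum_i\|X_{i,\cdot}\|_2+\sum_j\|X_{\cdot,j}\|_2\Big).
\]
Each of these $2n$ norms has mean at most $\sqrt{n\rho}$.
\end{proof}

For group $b$, let $B_b=T[\bar u_1,\dots,\bar u_{k-2}]$. Since $B_b=U(U^\top B_bU)U^\top$ and its entries are bounded,
\[
 \|B_b\|_{\rm fac}\le\|U\|_{2,\infty}^2\|B_b\|\le\mu_1r\|B_b\|_\infty\le C.
\]
Take $\Lambda$ to be this last constant.

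Apply Lemma~\ref{lem:contract} with $j=k-2$, $w=C_0W$ and $p=q_0\ge q/2$. By \eqref{eq:scales}, $\E\rho\le Cn/C_0$. Lemma~\ref{lem:cut} and the inequality $\|X\|_{\infty\to1}\le n\|X\|_F$ now give
\[
 \E\|Z_b-B_b\|_{\infty\to1}\le Cn^2/\sqrt{C_0}+o(n^2).
\]
The matrix $B_b$ is feasible in the denoising step, so $\|\hat B_b-Z_b\|_F^2\le\|B_b-Z_b\|_F^2+1$. Grothendieck's inequality states that $\langle X,X'\rangle\le2\|X\|_{\infty\to1}\|X'\|_{\rm fac}$ for real matrices. Therefore
\[
 \|\hat B_b-B_b\|_F^2\le2\langle Z_b-B_b,\hat B_b-B_b\rangle+1\le8\Lambda\|Z_b-B_b\|_{\infty\to1}+1.
\]
Write $\mathbf B=[B_1,\dots,B_{N_0}]$ and $\hat{\mathbf B}=[\hat B_1,\dots,\hat B_{N_0}]$. For large $n$,
\begin{equation}\label{eq:denoise}
 \E\|\hat{\mathbf B}-\mathbf B\|_F^2\le CN_0n^2/\sqrt{C_0}.
\end{equation}

\subsection{Completion of the proof}

\paragraph{Projection error.}
The matrices $B_bB_b^\top$ are independent and have Frobenius norm at most $Cn^2$. Their means dominate $cn^2P$. By Chebyshev's inequality in Frobenius norm, we can fix $N_0$ so that $\sigma_r(\mathbf B)^2\ge cN_0n^2/2$ with probability at least $1-\varepsilon/3$. On this event, $\mathbf B$ has the same column space as $U$.

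Since $Q\hat{\mathbf B}$ is a best rank-$r$ approximation of $\hat{\mathbf B}$, we have $\|(I-Q)\hat{\mathbf B}\|_F\le\|\hat{\mathbf B}-\mathbf B\|_F$. Thus
\[
 \sigma_r(\mathbf B)\,\|(I-Q)P\|\le\|(I-Q)\mathbf B\|_F\le2\|\hat{\mathbf B}-\mathbf B\|_F.
\]
By \eqref{eq:denoise} and Markov's inequality, $\|(I-Q)P\|^2\le C/(\varepsilon\sqrt{C_0})$ with probability at least $1-2\varepsilon/3$. Choose $C_0$ so that this bound is at most $(\varepsilon/(2k))^2$. Applying $Q$ one mode at a time then gives
\[
 \|T-Q^{\otimes k}T\|_F\le k\,\|(I-Q)P\|\,\|T\|_F\le\tfrac\varepsilon2\|T\|_F.
\]

\paragraph{Refinement error.}
The tensor $Y'-T$ is independent of $Q$. Its entries are independent and centered, with variance at most $C/q$. Since $Q^{\otimes k}$ is a projection of rank $r^k$,
\[
 \E\|Q^{\otimes k}(Y'-T)\|_F^2\le Cr^k/q=Cr^kn^k/M=o(n^k).
\]
This error is at most $\frac\varepsilon2\|T\|_F$ with probability $1-o(1)$. The triangle inequality completes the proof. \qed

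\section{Proofs of Corollaries~\ref{cor:lower} and~\ref{cor:ldp}}\label{app:cor}

For every nonempty family $\cE$ of patterns, data processing gives
\begin{equation}\label{eq:dpi}
 \KL(\nu\,\|\,\Pq)\ge\nu(\cE)\log\frac1{\Pq(\cE)}-\log2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Condition on the pattern, the advice and the coins of the algorithm. The conditional mean of $n^{-k}\langle\hat T,x^{\otimes k}\rangle$ is at most one and averages to at least $2\theta$. It is therefore at least $\theta$ with probability at least $\theta$. The conditioned data can be built into a circuit. So, for some fixed $a$, the design $\nu$ gives mass at least $\theta$ to $(\theta,a)$-tractable patterns.

The first claim follows from \eqref{eq:dpi} and Theorem~\ref{thm:lower} with $F=\emptyset$. For the second, conditioning on $F$ gives $\theta\le\mathbb P(|F|>cW)+e^{-cW}$, and Markov's inequality applies. For the third, suppose that $w\le cW/(4k\log n)$. There are at most $(n^k+1)^w\le e^{cW/2}$ possible sets $F$. A union bound in Theorem~\ref{thm:lower} gives $\theta\le e^{-cW/2}$, which is false for large $n$.
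\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
The left inequality is Theorem~\ref{thm:lower} with $F=\emptyset$. For the right one, note that, given $x$, the rescaled label $y_e/(1-2\eta)$ equals $x_e$ plus independent centered noise of bounded variance. Apply Theorem~\ref{thm:upper} with $\varepsilon=(1-\theta)/8$, and take the signs of $\hat T$. The expected fraction of wrong signs is at most $\varepsilon^2+\varepsilon\le2\varepsilon$.

Condition on the batches and the coins of the algorithm. With probability at least $1/2$, the conditional expected fraction is at most $4\varepsilon$. The normalized correlation is then at least $1-8\varepsilon=\theta$. Building the conditioned data into a circuit shows that $\nu$ gives mass at least $1/2$ to $(\theta,a)$-tractable patterns, once $a$ is large enough. The claim follows from \eqref{eq:dpi} and the divergence bound in Theorem~\ref{thm:upper}.
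\end{proof}

\end{document}
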